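# What Snapshots Reveal about Information Flow in Strongly Connected Computational Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which flows of information about a message are consistent with occasional snapshots of a computational system. Flow is measured by the $M$-information volume of Venkatesh, Dutta and Grover, summed over time on each link. We assume finite alphabets and a strongly connected network, and we place no limit on memory or on the number of steps between snapshots.

Given two snapshots of the full states of all nodes, the first of which depends on the message, the closure of the set of consistent flows is a polyhedron with one inequality for each cut. The demand across a cut has an explicit variational formula. It equals the unique information of Bertschinger et al. when the message is binary or is determined by the first snapshot. When some nodes are hidden, the same characterization holds for any number of snapshots, and the demands are always unique informations. Thus all cuts can be served simultaneously, and synergy between successive snapshots requires no flow in the limit. For one observed node, one hidden node and $T$ steps between snapshots, the least inflow exceeds the unique information by $O(T^{-1/2})$, and this order cannot be improved in general.

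## 1 Introduction

### 1.1 Motivation

Venkatesh, Dutta and Grover [1] defined what it means for information about a message $M$ to flow on an edge of a clocked network. They proved that such edges form unbroken paths from the input to any output that depends on $M$. They also proposed a volume for this flow, which was later used to choose edges for pruning in neural networks [2].

Evaluating their definition requires every transmission at every clock tick. An experiment supplies much less. It records nodes rather than edges, it misses some nodes altogether, and it may be far slower than the computation. The discussion in [1, Sec. 7] raises all three difficulties and asks which inferences are lost under slow sampling. It also suggests that Partial Information Decomposition (PID) may be the right tool for a finer theory of flow.

### 1.2 Our Goal and Approach

Suppose that we know the joint distribution of the message and of the nodes' states at two times, and nothing about what happened in between. Our goal is to find *all* the values that the total flows on the links could have taken.

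Write $Z_A$ and $Y_A$ for the earlier and later states of a set $A$ of nodes. Take finite alphabets and a strongly connected network, and suppose for now that $M$ is nonconstant and determined by the first snapshot. We prove that nonnegative link flows $c$ are consistent with the snapshots, to arbitrary precision, if and only if

$$\sum_{e\text{ entering }A}c(e)\;\ge\;UI(M:Y_A\setminus Z_A)\qquad\text{for every }A.$$

Here $UI$ is the unique information of [4]. Theorem 4 also covers the case in which the message has been partly lost, and Theorem 10 covers hidden nodes.

Necessity of the inequalities is easy. Sufficiency faces two obstacles. Unique information is defined by replacing the true joint distribution with a more favorable one, chosen separately for each $A$, whereas the system must produce the true distribution. Also, one link enters many sets, and those sets need different information from it. Our construction overcomes both obstacles by using many steps and by allowing nodes to forget.

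### 1.3 Related Work

PID was introduced in [3]. The measure of [4] was motivated by decision problems and by the postulate that unique information depends only on pairwise marginals. Rauh et al. [5] proved its triangle inequality and sought an operational meaning for its value in secret key agreement. Their inequality is the closest precursor of our lower bound. In our results, the dependence on pairwise marginals is a conclusion about flows rather than a postulate.

PID has been used to build statistics for message-specific transfer [6], and subsampling has been studied in linear causal models [7]. These works do not characterize the $M$-information flows compatible with a recording.

For communication rates, cut conditions are sufficient for single-source multicast [8] but not for general demands [9]. Information complexity [10] charges for what parties learn while they retain their inputs and the whole transcript. The volume of [1] conditions only on present transmissions, which is why the answer here is different.

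Several of our tools have precedents. Proposition 3 is an entropic analogue of a quadratic duality theorem of Bołbotowski and Bouchitté [11]. We compute on additive shares as in [12], and we use separate sharings for separate coalitions as in general secret sharing [13]. Van Dam [14] showed how much follows from free access to shared products. Lowering a cost through many small swaps is familiar from thermodynamics [15], and auxiliary states that are returned unchanged are known as catalysts [16].

### 1.4 Outline of the Paper

Section 2 sets up the model. Section 3 arrives at the demand of a set of nodes. Section 4 proves the main theorem. Section 5 treats hidden nodes and finite sampling intervals, Section 6 gives examples, and Section 7 discusses the assumptions. Four proofs are deferred to the appendices.

## 2 The Computational System and Its Snapshots

All states and transmissions take finitely many values, and values of probability zero are removed. Logarithms are natural, except in examples stated in bits.

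**Definition 1 (Network).** A network has a set $V$ of $n\ge2$ nodes and a set $\Lambda$ of directed *links* between distinct nodes. We assume that $(V,\Lambda)$ is strongly connected. Each node also has a self-edge, which serves as its memory. We write $\mathcal A$ for the family of nonempty proper subsets of $V$, and $\mathrm{In}(A)$ for the set of links entering $A$.

**Definition 2 (Run).** Each node $v$ begins in a state $S_0(v)$, jointly distributed with $M$. At each time $t=0,\dots,T-1$, it computes a transmission $X_t(e)$ for each outgoing edge $e$, using $S_t(v)$ and fresh independent randomness. Its next state $S_{t+1}(v)$ is the tuple of transmissions that it receives, including the one on its self-edge.

**Definition 3 (Volume and load).** Following [1, Sec. 6.3], the *volume* of $M$-information flow on $e$ at time $t$ is

$$F_t(e)=\max_{\mathcal E'}\,I\big(M;X_t(e)\mid X_t(\mathcal E')\big),$$

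where $\mathcal E'$ ranges over all sets of edges, including self-edges. The *load* of a link is $\phi(e)=\sum_tF_t(e)$. A function on links is extended to sets of links by summation.

**Definition 4 (Snapshots).** A *pair of snapshots* is a joint distribution of $M$, $Z=(Z_v)_{v\in V}$ and $Y=(Y_v)_{v\in V}$ for which $M-Z-Y$ is a Markov chain. A run *fits* the pair if $(M,S_0,S_T)$ has the distribution of $(M,Z,Y)$, up to relabeling the states of each node.

**Remarks.**

1. A run is the part of a computational system of [1] that lies between two times. Any initial state can be produced by earlier steps, in which an input node samples it and distributes it.
2. The Markov condition holds in every run, so it is no restriction when all nodes are observed.

We call $U$ a *garbling* of $Z$ if $M-Z-U$ is a Markov chain. We write $\pi_U=P(M=\cdot\mid U)$ for the posterior, and $\overset d=$ for equality in distribution.

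## 3 Defining the Demand of a Set of Nodes

### 3.1 Two Candidates and Their Counterexamples

We seek the least flow that must enter $A$ for its state to change from $Z_A$ to $Y_A$.

**Candidate Definition 1.** The demand is $I(M;Y_A)-I(M;Z_A)$.

**Counterexample 1.** Let $M$ consist of two independent fair bits. Let a node hold the first bit initially and only the second at the end. The candidate is zero, but the bound in Section 3.3 shows that a full bit must enter. ∎

**Candidate Definition 2.** The demand is $I(M;Y_A\mid Z_A)$.

**Counterexample 2.** Let $M$ and $B$ be independent fair bits. Node 1 holds $(M,B)$ and node 2 holds $B$. Node 1 keeps its state and sends $M\oplus B$, while node 2 discards $B$. The link has volume zero, but the candidate assigns node 2 a demand of one bit. ∎

### 3.2 The Demand

The first candidate fails because a loss of one kind of information can cancel a gain of another. We therefore split the entropy function into two parts and track only one of them.

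Let $\Pi$ be the convex hull of the values of $\pi_Z$. It contains the posteriors of every garbling of $Z$. Let $G(\pi)=\sum_m\pi(m)\log\pi(m)$.

**Definition 5 (Demand).** A function $\psi:\Pi\to\mathbb R$ is *admissible* if both $\psi$ and $G-\psi$ are convex. For garblings $U,U'$ of $Z$, put

$$D_\Pi(U'\setminus U)=\sup_{\psi\text{ admissible}}\big[\mathbb E\psi(\pi_{U'})-\mathbb E\psi(\pi_U)\big].$$

The *demand* of $A\in\mathcal A$ is $d(A)=D_\Pi(Y_A\setminus Z_A)$.

**Lemma 1.** *If $(U,U')$ is a garbling of $Z$ and $\psi$ is admissible, then $\mathbb E\psi(\pi_{U'})-\mathbb E\psi(\pi_U)\le I(M;U'\mid U)$.*

*Proof.* Put $\pi=\pi_{(U,U')}$. Jensen's inequality gives $\mathbb E\psi(\pi_{U'})\le\mathbb E\psi(\pi)$ and $\mathbb E(G-\psi)(\pi_U)\le\mathbb E(G-\psi)(\pi)$. Add these and use $\mathbb EG(\pi)-\mathbb EG(\pi_U)=I(M;U'\mid U)$. ∎

A *chain* of length $m$ is a sequence $U_0,\dots,U_m$ jointly distributed with $M$. No Markov property is required. Its *cost* is $\sum_{i<m}I(M;U_{i+1}\mid U_i)$.

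**Lemma 2.** *In a run of length $T$, each $A\in\mathcal A$ has a chain of length $2T$ from $S_0(A)$ to $S_T(A)$ with cost at most $\phi(\mathrm{In}(A))$. The whole chain is a garbling of $S_0$.*

*Proof.* Let $N_t$ collect the transmissions at time $t$ on edges with both ends in $A$. Use the chain $S_0(A),N_0,S_1(A),N_1,\dots,S_T(A)$. We have $I(M;N_t\mid S_t(A))=0$. The state $S_{t+1}(A)$ consists of $N_t$ and the transmissions on $\mathrm{In}(A)$. By the chain rule, $I(M;S_{t+1}(A)\mid N_t)\le\sum_{e\in\mathrm{In}(A)}F_t(e)$. ∎

### 3.3 The Connection with Unique Information

The unique information of [4] is

$$UI(M:U'\setminus U)=\min_QI_Q(M;U'\mid U),$$

where $Q$ ranges over distributions with the given marginals on $(M,U)$ and on $(M,U')$. The remainder $I(M;U'\mid U)-UI(M:U'\setminus U)$ is the *synergy*. By [5, Prop. 2],

$$UI(M:U''\setminus U)\le UI(M:U''\setminus U')+UI(M:U'\setminus U).$$

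So every chain costs at least $UI(M:U_m\setminus U_0)$, and Lemma 2 gives

$$\phi(\mathrm{In}(A))\ge UI\big(M:S_T(A)\setminus S_0(A)\big).\tag{1}$$

**Proposition 3.** *If $M$ is a function of $Z$, or if $M$ is binary, then $d(A)=UI(M:Y_A\setminus Z_A)$ for every $A\in\mathcal A$.*

The proof is in Appendix C. It uses the main theorem, whose proof does not use the proposition.

## 4 The Cut-Set Theorem

**Theorem 4.** *Fix a strongly connected network and a pair of snapshots on finite alphabets with $I(M;Z)>0$. The closure of the set of load vectors of all runs that fit the pair is*

$$\big\{c\in\mathbb R_{\ge0}^{\Lambda}:\ c(\mathrm{In}(A))\ge d(A)\ \text{ for all }A\in\mathcal A\big\}.$$

The runs that we construct reproduce the distribution of $(M,Z,Y)$ exactly. They act on one trial, with no coding across trials.

*Proof outline.* Secret sharing lets us control separately what each set of nodes knows. A hidden random label divides the probability space into many thin slices and one small *workspace* for each set $A$. On the workspace of $A$, all larger sets are told everything. This costs little, because the workspace has small probability.

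We then process the slices one at a time. Each $A$ trades its knowledge of $Z_A$ on the slice for knowledge of $Z_A$ on its workspace, which is almost free. On the workspace, $A$ converts $Z_A$ into $Y_A$ at the price $d(A)$ per unit of probability. No other set learns anything from this conversion, so one transmission can serve all the sets that a link enters. Finally, $A$ trades the result back to the slice. ∎

### 4.1 Two Ways to Change a State

The first lemma says that a state can be replaced by any statistically equivalent state at almost no cost, however the two are coupled.

**Lemma 5 (Transport).** *Suppose that $(M,U)\overset d=(M,U')$, and let $r$ be the least positive probability of a value of $(U,U')$. For every integer $k\ge2/r$, there is a chain from $U$ to $U'$ with length at most $6k^2/r$ and cost at most $18/(kr^2)$. Its members are functions of $(U,U',\omega)$, where $\omega$ is a finite random variable independent of $(M,U,U')$.*

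The second lemma attains the demand in a single step, with the help of a catalyst $C$. Let $U\oplus_\theta C$ equal $(0,U)$ with probability $\theta$ and $(1,C)$ otherwise, according to an independent coin.

**Lemma 6 (Conversion).** *Let $U,U'$ be garblings of $Z$, and let $\gamma>0$. There are $\theta\in(0,1)$ and garblings $C$ and $(J^-,J^+)$ of $Z$ such that*

$$(M,J^-)\overset d=(M,U\oplus_\theta C),\qquad(M,J^+)\overset d=(M,U'\oplus_\theta C),$$

$$I(M;J^+\mid J^-)\le\theta\big(D_\Pi(U'\setminus U)+\gamma\big).$$

These lemmas are proved in Appendices A and B.

### 4.2 Computing without Flow

We build runs from local computations and *packets*. Only one packet is in transit at a time, and all other links carry constants. Self-edges carry the nodes' memories, and a sender retains its packet until delivery. Hence a packet $X$ from $u$ has volume

$$\max_{R\subseteq V\setminus\{u\}}I(M;X\mid\text{memories of }R).\tag{2}$$

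A packet can be relayed to any node along a simple directed path, with the relays leaving their memories unchanged. It adds the amount (2) to the load of each link on that path.

Encode all variables in a sufficiently large finite field $\mathbb F$. Fix a garbling $\Omega$ of $Z$ that includes $Z$, and let $X$ be a function of $\Omega$. An *$A$-sharing* of $X$ gives one element of $\mathbb F$ to each node of $A$. Given $(M,\Omega)$, these *shares* are uniform subject to having sum $X$. Distinct sharings are required to be independent given $(M,\Omega)$.

**Lemma 7.** *Starting from $Z$, and using only packets of volume zero, the nodes can generate $V$-sharings of any finite list of functions of $\Omega$. At the end, node $v$ holds only $Z_v$ and its shares.*

*Proof.* Write $\Omega=g(Z,W)$, where $W$ is finite and independent of $(M,Z)$. One node, called the leader, draws $W$. Each required function is a polynomial over $\mathbb F$ in the privately held elements $Z_v$ and $W$.

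Suppose that $u$ holds $a$ and a different node $v$ holds $b$. With fresh uniform elements $x,s,s'$, they proceed as follows.

1. Node $u$ draws $x$ and sends $a-x$.
2. Node $v$ draws $s$ and returns $b(a-x)+s$. It then discards both packets and keeps $s$.
3. Node $u$ sends $x$.
4. Node $v$ draws $s'$ and returns $bx+s'$.

Now $u$ can compute $ab+s+s'$, and $v$ can compute $-s-s'$. Each packet is uniform and independent of $M$ together with all memories other than the sender's. For the third packet, this holds because $v$ has discarded everything that depends on $x$. So all four volumes are zero.

Values held in additive pieces can be added locally. They can be multiplied by applying this procedure to each pair of pieces. Thus the nodes obtain additive pieces of every required function.

For each function, every node other than the leader then adds a fresh uniform element to its piece. It sends that element to the leader, who subtracts it. These packets also have volume zero, and the pieces now form independent $V$-sharings. The nodes discard all intermediate values. ∎

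### 4.3 Deposits

A *deposit* $(A,X)$ is an $A$-sharing of $X$ with $A\in\mathcal A$. We call $A$ its *owner*. The initial states are the deposits $(\{v\},Z_v)$. From now on, memories consist of deposits and unused $V$-sharings.

For $R\subsetneq V$, let $K_R$ list the variables $X$ in all current deposits $(A,X)$ with $A\subseteq R$. The memories of $R$ are equivalent to $K_R$ together with uniform variables independent of $(M,\Omega)$. Deposits can be erased at no cost.

A node $w$ *folds* a $B$-sharing of $X$ by sending its share to another member of $B$. That member adds it to its own share, and both then discard the packet. The result is a $(B\setminus\{w\})$-sharing. To *open* $(A,X)$, we fold an unused $V$-sharing of $X$ down to $A$.

**Lemma 8.** *Suppose that $w$ folds $B_i$-sharings of variables $X_i$, using one packet to a common recipient. This packet has volume*

$$\max_{R\not\ni w}I\big(M;\ (X_i: B_i\setminus\{w\}\subseteq R)\ \big|\ K_R\big).$$

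*In particular, opening $(A,X)$ has total volume at most $n\max_{A\subseteq R\subsetneq V}I(M;X\mid K_R)$, with $K_R$ evaluated before the opening.*

*Proof.* Fix $R$ in (2). The packet completes exactly those sharings with $B_i\setminus\{w\}\subseteq R$. Its other components are uniform and independent of everything else in the mutual information. An opening consists of fewer than $n$ folds. ∎

Opening $(A,X)$ is therefore free when $X$ is a function of $K_A$. So an owner can merge or split its deposits freely.

**Lemma 9 (Exchange).** *Let $(A,U)$ be a deposit, and let $K_R^\circ$ be the knowledge of $R$ from all other deposits. Suppose that*

*(i) $(M,K_A^\circ,U)\overset d=(M,K_A^\circ,U')$, and*

*(ii) $(U,U')$ is a function of $K_R^\circ$ whenever $A\subsetneq R\subsetneq V$.*

*After an independent finite variable is added to $\Omega$, the deposit can be replaced by $(A,U')$ through openings and erasures of arbitrarily small total volume.*

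*Proof.* Apply Lemma 5 with $(M,K_A^\circ)$ as the message and with a fresh $\omega$. Along the resulting chain, open $(A,U_{i+1})$ and then erase $(A,U_i)$. For $R=A$,

$$I(M;U_{i+1}\mid K_A^\circ,U_i)\le I(M,K_A^\circ;U_{i+1}\mid U_i).$$

For $R\supsetneq A$, the chain is a function of $(K_R^\circ,\omega)$, so $I(M;U_{i+1}\mid K_R^\circ,U_i)=0$. By Lemma 8, the total volume is at most $n$ times the cost of the chain. ∎

### 4.4 Proof of Theorem 4

Lemmas 1 and 2 show that every fitting run satisfies the inequalities. For the converse, let $c$ satisfy them and fix $\gamma>0$. Put $c'(e)=c(e)+\gamma$. Every $\mathrm{In}(A)$ is nonempty, so $c'(\mathrm{In}(A))\ge d(A)+\gamma$.

*Setup.* For each $A\in\mathcal A$, apply Lemma 6 to $(Z_A,Y_A)$ to obtain $\theta_A,C_A,J_A^-,J_A^+$. Generate these variables from $Z$ with independent randomness. Choose independent links $\eta_A\in\mathrm{In}(A)$ with

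$$P(\eta_A=e)=\frac{c'(e)}{c'(\mathrm{In}(A))}.$$

Let $\Delta$ consist of $Z$, $Y$ and all the variables $C_A,J_A^\pm,\eta_A$.

Take a large integer $L$, and put $\alpha=(L+\sum_A1/\theta_A)^{-1}$. Let $\xi$ be a label independent of $(M,\Delta)$, with

$$P(\xi=\ell)=\alpha\quad(1\le\ell\le L),\qquad P(\xi=(A,0))=\alpha,\qquad P(\xi=(A,1))=\alpha\Big(\frac1{\theta_A}-1\Big).$$

The workspace of $A$ is the event $\Gamma_A=\{\xi\in\{(A,0),(A,1)\}\}$, of probability $\alpha/\theta_A$. For an event $E$, let $[X]_E$ equal $X$ on $E$ and a blank symbol $\bot$ elsewhere. A label in the subscript stands for the event that $\xi$ takes that label.

The schedule below is deterministic and opens finitely many variables. Let $\Omega$ consist of $\Delta$, $\xi$ and the independent variables used in the schedule. We first create all the required $V$-sharings by Lemma 7.

*Initialization.* Open $(A,[Z_A]_\ell)$ for every $A$ and $\ell$. During these openings, $K_R$ contains $Z_R$. For $R\supseteq A$, both $K_R$ and the opened variable are functions of $(Z_R,\xi)$. Since $I(M;\xi\mid Z_R)=0$, the volume is zero. Erase the original deposits $(\{v\},Z_v)$.

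Next, open

$$(A,[C_A]_{(A,1)})\ \text{ for }A\in\mathcal A,\qquad(R,[\Delta,\xi]_{\Gamma_A})\ \text{ for }A,R\in\mathcal A,\ A\subsetneq R.\tag{3}$$

The number of these variables and their alphabet sizes do not depend on $L$. Each is blank with probability tending to one as $L\to\infty$. Their entropies tend to zero, and by Lemma 8 so does their total volume.

The schedule maintains the following two facts, apart from the temporary deposits inside an exchange.

- **(a)** A deposit that can be nonblank on $\Gamma_A$ has an owner containing $A$.
- **(b)** Every $R$ with $A\subsetneq R\subsetneq V$ knows $[\Delta,\xi]_{\Gamma_A}$.

*Continuation.* For $\ell=1,\dots,L$, perform five steps.

**Step 1.** In order of increasing $|A|$, exchange $(A,[Z_A]_\ell)$ for $(A,[Z_A]_{(A,0)})$.

The proper subsets of $A$ have already given up their deposits on label $\ell$. Together with (a), this shows that $K_A^\circ$ is entirely blank on both labels $\ell$ and $(A,0)$. Swapping these equally likely labels proves condition (i). Every larger $R$ still holds $[Z_R]_\ell$, so (b) gives condition (ii).

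**Step 2.** For each $A$, merge its two workspace deposits into the variable that equals $(0,Z_A)$ on label $(A,0)$, equals $(1,C_A)$ on label $(A,1)$, and is blank elsewhere. Exchange this variable for $[J_A^-]_{\Gamma_A}$.

Off $\Gamma_A$, both variables are blank. On $\Gamma_A$, the list $K_A^\circ$ is blank, and the two variables have the same joint distribution with $M$ by Lemma 6. This proves (i), and (b) gives (ii).

**Step 3.** Put $X_{A,e}=[J_A^+]_{\Gamma_A\cap\{\eta_A=e\}}$, and process the links $e=(u,v)$ in turn.

For every $A$ with $e\in\mathrm{In}(A)$, fold a $V$-sharing of $X_{A,e}$ down to $A\cup\{u\}$. By (b), these folds have volume zero and tell no proper subset of $V$ anything new. Node $u$ then folds all these sharings into $v$, using one *principal packet* on $e$. This creates the deposits $(A,X_{A,e})$.

Apply Lemma 8 to the principal packet. If $A\subsetneq R$, then $X_{A,e}$ is a function of $K_R$ by (b). So only $A=R$ contributes, and the volume is

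$$\max_{A:\ e\in\mathrm{In}(A)}I(M;X_{A,e}\mid K_A).$$

The list $K_A$ reveals whether $\Gamma_A$ occurs. On $\Gamma_A$, it consists of $J_A^-$, the pieces $X_{A,e'}$ from earlier links, and blanks. If $\eta_A$ is an earlier link, the new piece is known to be blank. Otherwise all earlier pieces are blank. Since $\eta_A$ is independent of the other variables,

$$I(M;X_{A,e}\mid K_A)=\frac{\alpha}{\theta_A}\,P(\eta_A=e)\,I(M;J_A^+\mid J_A^-)\le\alpha\,c'(e).\tag{4}$$

**Step 4.** Each $A$ merges its pieces into $[J_A^+]_{\Gamma_A}$ and erases $[J_A^-]_{\Gamma_A}$. It then performs Step 2 in reverse, with $J_A^+$ and $Y_A$ in place of $J_A^-$ and $Z_A$. The conditions hold for the same reasons. Now $A$ holds $[Y_A]_{(A,0)}$, and its catalyst deposit $[C_A]_{(A,1)}$ has been restored.

**Step 5.** In order of decreasing $|A|$, exchange $(A,[Y_A]_{(A,0)})$ for $(A,[Y_A]_\ell)$.

The proper subsets of $A$ have no deposit on label $\ell$ yet, and every larger $R$ already holds $[Y_R]_\ell$. So the conditions hold as in Step 1.

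The net effect of the round is to replace each $[Z_A]_\ell$ by $[Y_A]_\ell$.

*Termination.* After round $L$, open $(\{v\},[Y_v]_{\bigcup_A\Gamma_A})$ for every $v$. As in (3), the volume tends to zero as $L\to\infty$. Node $v$ can now read $Y_v$ from its own deposits on every label.

By (4), the principal packets on $e$ have total volume at most $L\alpha c'(e)\le c'(e)$. Choose $L$ large, and then make the finitely many exchanges sufficiently cheap. All other packets then have total volume at most $\gamma$, and each crosses a given link at most once. So far, $\phi(e)\le c(e)+2\gamma$ on every link.

It remains to raise any load that is below $c(e)$. Take an independent event $E$ of small positive probability, and open $(\{u\},[Z]_E)$ for every $u$, at total volume at most $\gamma$. Sending $[Z]_E$ over a link, to be discarded on arrival, has volume between $P(E)I(M;Z)>0$ and $H([Z]_E)$. We may assume that $H([Z]_E)\le\gamma$. Repeat this on each link until its load is at least $c(e)$.

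Finally, each node keeps $Y_v$ and discards everything else. The run fits the snapshots, and $c(e)\le\phi(e)\le c(e)+3\gamma$ for every $e$. Since $\gamma$ was arbitrary, the theorem follows. ∎

## 5 Inferring Information Flow from Partial Recordings

### 5.1 Hidden Nodes

Suppose that only a nonempty proper subset $O\subset V$ is observed. A *recording* is an arbitrary joint distribution of $M$ and snapshots $Z^0,\dots,Z^m$ of the nodes in $O$. A run fits the recording if its observed states at some times $0=t_0<\dots<t_m$ have this joint distribution with $M$. The hidden states are unrestricted. Let $\phi^i$ be the load accumulated between $t_{i-1}$ and $t_i$.

**Theorem 10.** *Fix a strongly connected network with at least one hidden node, and a recording on finite alphabets with $H(M)>0$. The closure of the set of tuples $(\phi^1,\dots,\phi^m)$ of fitting runs consists of the nonnegative tuples $(c^1,\dots,c^m)$ such that*

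$$c^i(\mathrm{In}(A))\ge UI(M:Z_A^i\setminus Z_A^{i-1})\qquad\text{for all }i\text{ and all nonempty }A\subseteq O.$$

*Proof.* Necessity is (1), applied on each interval.

For sufficiency, give every hidden node the state $(M,Z^0,\dots,Z^m)$ at every snapshot. Consecutive full states then form a pair of snapshots in which the first determines $M$. By Proposition 3, all demands are unique informations. Those of sets containing a hidden node are zero. Apply Theorem 4 on each interval and concatenate the runs. The hidden states stay the same from snapshot to snapshot and determine the observed states, so the entire joint distribution is correct. ∎

Suppose that the observed nodes are also strongly connected among themselves. Then every inequality with $A\ne O$ can be met using links inside $O$. The infimum of the total flow from hidden to observed nodes during interval $i$ is therefore exactly $UI(M:Z^i\setminus Z^{i-1})$. This is a quantitative counterpart, for slow sampling, of the hidden-node test in [1, Sec. 5.5].

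### 5.2 The Number of Steps between Snapshots

If the number of intervening steps is known, synergy can force some additional flow. Consider one observed node and one hidden node, with a recording $(M,Z,Y)$. Let $\phi_T$ be the infimum of the load entering the observed node over fitting runs of length $T$.

**Theorem 11.** *For every such recording on finite alphabets, there is a constant $C_1$ such that, for all $T\ge1$,*

$$UI(M:Y\setminus Z)\le\phi_T\le UI(M:Y\setminus Z)+C_1T^{-1/2}.$$

*If $(M,Y)\overset d=(M,Z)$ and $P(\pi_Y\ne\pi_Z)>0$, then the unique information is zero and $\phi_T\ge C_2T^{-1/2}$ for some $C_2>0$. Both constants depend on the recording.*

The proof is in Appendix D.

## 6 Canonical Computational Examples

In the first two examples, $M$ is the tuple of all initial states, and the final states are functions of $M$. The coupling in the definition of $UI$ is then forced, so $d(A)=H(Y_A\mid Z_A)$.

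### 6.1 A Directed Ring

Take the ring $1\to2\to3\to1$. Node $i$ starts with an independent fair bit $M_i$ and must finish with $(M_i,M_{i+1})$, with indices modulo three. Each bit is needed two links away from its source, so forwarding puts two bits on each link.

Every set in $\mathcal A$ has a demand of one bit and is entered by exactly one link. By Theorem 4, the three loads can simultaneously be arbitrarily close to one bit.

### 6.2 Computing a Function

Let two nodes hold $M_1$ and $M_2$, and let the second also have to learn a Boolean function $f(M_1,M_2)$. The infima of the loads are $H(f\mid M_2)\le1$ bit in the forward direction and zero in the reverse direction. This holds regardless of the communication complexity of $f$. A small $M$-information volume therefore does not imply that a link does little computational work.

### 6.3 Two Noisy Looks at a Stimulus

Let $M$ be a fair bit. Let $Z$ and $Y$ be copies of $M$, each independently flipped with probability $1/4$. A node that passes from $Z$ to $Y$ appears to have taken a fresh look at the stimulus, and $I(M;Y\mid Z)\approx0.14$ bits. By Theorem 11, the least inflow that explains this recording in $T$ steps is $\Theta(T^{-1/2})$.

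## 7 Discussion

### 7.1 What a Recording Can Establish

Under our assumptions, every linear inequality on loads that a recording guarantees follows from nonnegativity and the cut inequalities. These inequalities use only the joint distribution of the message with each snapshot separately. Dependence between snapshots on the same trial, including all synergy between them, adds no constraint.

The constructed systems are not proposed as models of the brain. They show what an analysis must exclude before it can claim a stronger bound. Possible exclusions include long intervening computations, large memories and deliberate forgetting.

### 7.2 Assumptions and Future Directions

A snapshot must contain the whole state of each observed node. Any unrecorded part has to be modeled as a hidden node. Strong connectivity is used to deliver auxiliary packets, and we make no sufficiency claim for feedforward networks. We also do not treat continuous alphabets or estimation from finitely many trials. Theorem 11 settles the worst-case dependence on $T$ only for one observed node. The corresponding rate for a network remains open.

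## Appendix A: Proof of Lemma 5

The intermediate states will be the sites of a star-shaped graph. Most outcomes travel from the leaf labeled $U$, through the hub, to the leaf labeled $U'$. The remaining outcomes move so that the direction of travel reveals almost nothing.

*Profiles.* Put $N=(U,U')$, and use independent nonatomic randomness for now. The *profile* of an event $E$ determined by $N$ and this randomness is the vector $(P(E,N=y))_y$. Its image under the channel $P(M\mid N)$ is $P(E,M=\cdot)$. By nonatomicity, an event has disjoint subevents with any prescribed nonnegative profiles whose sum is at most its own.

Let $\rho$ be the distribution of $N$. Put $q_x=P(U=x)$, $\rho_x=P(N=\cdot\mid U=x)$, and

$$\rho_{x,j}=(1-w_j)\rho_x+w_j\rho,\qquad w_j=(j/k)^2,\quad0\le j\le k.$$

Since $\rho\ge r\rho_x$ and $w_j-w_{j-1}\le2/k\le r$, we have, coordinatewise,

$$r\rho_x\le\rho_{x,j}\quad(j\ge0),\qquad\rho_{x,j-1}\le2\rho_{x,j}\quad(j\ge1).\tag{5}$$

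Since $\rho_{x,j}\ge w_j\rho$, we also have, for $j\ge1$,

$$\chi^2(\rho_{x,j-1}\Vert\rho_{x,j})\le\frac{(w_j-w_{j-1})^2}{w_j}\chi^2(\rho_x\Vert\rho)\le\frac4{k^2r}.\tag{6}$$

*Initial positions.* The sites are the pairs $(x,j)$. All the sites $(x,k)$ are identified as the hub, and the sites $(x,0)$ are the leaves. Put

$$b=\frac1{k(k+1)},\qquad L=\Big\lceil\frac3{br}\Big\rceil,\qquad a=\frac1{Lr}\le\frac b3,\qquad\beta=\frac{1-1/k}L.$$

Draw an independent label $\zeta$ that equals $0$ with probability $1/k$ and each of $1,\dots,L$ with probability $\beta$.

Call $\{\zeta=0\}$ the *ballast*. Distribute it with profile $bq_x\rho_{x,j}$ at each site $(x,j)$ with $j<k$, and profile $b\rho$ at the hub. This is possible because $\sum_xq_x\rho_{x,j}=\rho$ for every $j$.

The *batch* $\{\zeta=\ell\}$ starts at $(U,0)$. Beginning in step $\ell$, it moves one site per step to the hub and then to $(U',0)$, where it stays. All batches finish within $L+2k-1\le2L$ steps.

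Divide a batch into *parcels* by the value of $U$ on its inward journey, and by the value of $U'$ afterwards. Give each parcel with value $x$ the *nominal profile* $\beta q_x\rho_x$. On the inward journey, this is its true profile. Afterwards, it still has the correct image under $P(M\mid N)$, because $(M,U')\overset d=(M,U)$. Redividing a batch at the hub preserves its total nominal profile. For ballast, nominal profiles are true profiles, and we extend nominal profiles additively.

*Moves.* In each step, across each edge between $(x,j-1)$ and $(x,j)$, move an event of nominal profile $aq_x\rho_{x,j-1}$ in each direction. Each event consists of the parcel scheduled for that move, if there is one, together with ballast. The parcel fits by (5), since $\beta\le ar$. These moves keep the nominal profile of every site constant.

We check that enough ballast is available. At a site other than a leaf, all parcels leave, so it suffices to compare the outflow with the site's nominal profile.

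- At $(x,j)$ with $0<j<k$, the outflow is $aq_x(\rho_{x,j}+\rho_{x,j-1})\le bq_x\rho_{x,j}$, by (5).
- At the hub, the outflow is $a\rho\le b\rho$.
- A leaf has nominal profile $(b+L\beta)q_x\rho_x$ and holds at most $L$ parcels. Its ballast therefore has profile at least $bq_x\rho_x$, which exceeds the outflow.

*Cost of the moves.* Let $S,S'$ be consecutive positions. Then $I(M;S'\mid S)$ is the average relative entropy of $P(M\mid S,S')$ with respect to $P(M\mid S)$. By data processing, each relative entropy is at most that between the corresponding normalized nominal profiles. This in turn is at most their $\chi^2$ divergence.

A leaf contributes zero. At $(x,j)$ with $0<j<k$, the event moving toward the hub contributes zero. The event moving outward contributes at most $aq_x\chi^2$, where $\chi^2$ is the left side of (6). The event that stays has mass $(b-2a)q_x$ and normalized nominal profile

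$$\rho_{x,j}-\frac a{b-2a}(\rho_{x,j-1}-\rho_{x,j}).$$

It contributes at most $a^2q_x\chi^2/(b-2a)\le aq_x\chi^2$. At the hub, the outward events obey the same bound, and the event that stays contributes zero.

By (6), each step costs at most $8a/(kr)$. All the moves together cost at most $16/(kr^2)$.

*The two ends.* Prepend $U$ and append $U'$ to the sequence of positions. Let $B$ be the indicator of the ballast. It is independent of $M$ given $U$. It is also independent of $M$ given the final position. Indeed, at that time only the leaves hold parcels, and the ballast and parcels at a leaf have proportional nominal profiles.

In each end step, the new variable is determined by the old one when $B=0$. Conditioning on $B$ therefore bounds the cost of each by $H(N)/k\le1/(kr^2)$.

The total cost is at most $18/(kr^2)$, and the length is $L+2k+1\le6k^2/r$. Finally, replace the auxiliary randomness by the random table that maps each value of $N$ to a chain. This table is the finite variable $\omega$. ∎

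## Appendix B: Proof of Lemma 6

Let $\mu$ and $\nu$ be the distributions of $\pi_U$ and $\pi_{U'}$. Let $\mathcal M$ be the vector space of finitely supported signed measures $\sigma$ on $\Pi$ with $\int\pi\,d\sigma=0$. Its elements have total mass zero, and $\nu-\mu\in\mathcal M$.

*Duality.* A *split* is a measure $\sum_ia_i\delta_{\pi_i}-(\sum_ia_i)\delta_{\bar\pi}$, where $a_i>0$ and $\bar\pi$ is the weighted mean of the $\pi_i$. We call the $\pi_i$ the children and $\bar\pi$ the parent.

Every $\sigma\in\mathcal M$ can be written as $s-s'$, where $s$ and $s'$ are finite sums of splits. To see this, split its positive and negative parts from their common mean. Define

$$p(\sigma)=\inf\Big\{\int G\,ds:\ \sigma=s-s'\Big\}.$$

This functional is finite, nonnegative and sublinear. By the Hahn–Banach theorem, some linear functional $h\le p$ satisfies $h(\nu-\mu)=p(\nu-\mu)$. Extend $h$ linearly to all finitely supported measures on $\Pi$, and put $\psi(\pi)=h(\delta_\pi)$.

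For a split $s$, we have $p(-s)=0$ and $p(s)\le\int G\,ds$. Hence $0\le\int\psi\,ds\le\int G\,ds$, which says that $\psi$ is admissible. Thus $p(\nu-\mu)\le D_\Pi(U'\setminus U)$, and we can choose $s,s'$ with

$$\nu-\mu=s-s',\qquad\int G\,ds\le D_\Pi(U'\setminus U)+\gamma.$$

Write $s=s_c-s_p$ and $s'=s'_c-s'_p$, separating children from parents. Put

$$\kappa=s_p+s'_c,\qquad\lambda=\mu+s_c+s'_c.$$

Merging the children of $s$ into their parents turns $\lambda$ into $\mu+\kappa$. Merging those of $s'$ instead turns it into $\nu+\kappa$.

*Realization.* Let $\sum_ja_j\delta_{\pi_j}$ be a positive measure on $\Pi$ with mass less than $\min_zP(Z=z)$. Write $\pi_j=\sum_zt_{jz}P(M=\cdot\mid Z=z)$ as a convex combination. Output $j$ with probability $a_jt_{jz}/P(Z=z)$ when $Z=z$, and output a single leftover symbol otherwise. This garbling of $Z$ gives $j$ probability $a_j$ and posterior $\pi_j$.

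For sufficiently small $\theta$, use this construction to realize $\theta\lambda$ as a variable $J$, keeping the children of the splits as separately labeled values. Realize $\theta\kappa/(1-\theta)$ as $C$.

The two mergers define functions $J_0^-$ and $J_0^+$ of $J$. Their posterior distributions are $\theta(\mu+\kappa)$ and $\theta(\nu+\kappa)$, each with one leftover atom. The same is true of $W^-=U\oplus_\theta C$ and $W^+=U'\oplus_\theta C$. The leftover atoms agree, because each posterior distribution has the prior as its mean. So $\pi_{J_0^\pm}\overset d=\pi_{W^\pm}$.

Using independent randomness, draw $J^\pm$ from the conditional distribution of $W^\pm$ given that its posterior equals $\pi_{J_0^\pm}$. The posterior is a sufficient statistic, so $(M,J^\pm)\overset d=(M,W^\pm)$. Since $(J^-,J^+)$ is a garbling of $J$,

$$I(M;J^+\mid J^-)\le I(M;J)-I(M;J^-)=\theta\int G\,ds.\qquad∎$$

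## Appendix C: Proof of Proposition 3

Let $\mathcal P$ be the full simplex of distributions of $M$, and assume that $M$ is nonconstant. We first show that $D_{\mathcal P}(U'\setminus U)=UI(M:U'\setminus U)$ for all $U,U'$.

The left side depends only on the two pairwise marginals. Lemma 1, applied under the minimizing coupling with $Z=(M,U,U')$, gives $D_{\mathcal P}\le UI$.

For the reverse inequality, take two nodes. The first holds $(M,U,U')$ in both snapshots, and the second passes from $U$ to $U'$. Here $\Pi=\mathcal P$. Theorem 4 supplies runs whose load into the second node tends to $D_{\mathcal P}(U'\setminus U)$. By (1), this limit is at least $UI(M:U'\setminus U)$.

If $M$ is a function of $Z$, then $\Pi=\mathcal P$, and we are done.

If $M$ is binary, identify $\Pi$ with an interval $[x,y]\subseteq[0,1]$. When $x=y$, both quantities vanish. Otherwise, it suffices to extend each admissible $\psi$ on $[x,y]$ to an admissible function on $[0,1]$, since restriction preserves admissibility.

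Suppose that $x>0$. The right derivatives of $\psi$ and $G-\psi$ at $x$ lie in $[-\infty,\infty)$ and sum to $G'(x)$, so both are finite. Extend $\psi$ to $[0,x]$ by its tangent line. Both $\psi$ and $G-\psi$ are then convex on each side of $x$, with matching derivatives at $x$. The same argument applies at $y$ if $y<1$. ∎

## Appendix D: Proof of Theorem 11

*Upper bound.* The first inequality is (1). Generate $Y'$ from $(M,Z)$ according to the minimizing coupling. Then $(M,Y')\overset d=(M,Y)$ and $I(M;Y'\mid Z)=UI(M:Y\setminus Z)$.

Step from $Z$ to $Y'$, and continue to $Y$ by Lemma 5 with $k$ of order $\sqrt T$. For large $T$, this gives a chain of length at most $T-2$ and cost at most $UI(M:Y\setminus Z)+O(T^{-1/2})$.

Let the hidden node hold $M$ and the whole chain. It first sends a list of independent uniform pads, one for each step, and retains them. It then sends each $U_i$ added to its pad, while the observed node's memory holds $U_{i-1}$ and the pads. By (2), the list of pads has volume zero, and the packet for $U_i$ has volume $I(M;U_i\mid U_{i-1})$. At the end, the observed node keeps only $Y$.

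For the finitely many remaining values of $T$, the hidden node sends $Y$ directly, and we enlarge $C_1$.

*Lower bound.* By Lemma 2, it suffices to show that a chain from $Z$ to $Y$ of length $m$ has cost $\epsilon\ge C/\sqrt m$, for some $C>0$.

Put $\pi_i=\pi_{U_i}$ and $\tau_i=\pi_{(U_i,U_{i+1})}$. Since $I(M;Y)=I(M;Z)$, the reversed chain also has cost $\epsilon$. Pinsker's inequality gives, in the Euclidean norm,

$$\sum_i\mathbb E\Vert\tau_i-\pi_i\Vert^2\le2\epsilon,\qquad\sum_i\mathbb E\Vert\tau_i-\pi_{i+1}\Vert^2\le2\epsilon.$$

Hence $\sum_i\mathbb E\Vert\pi_{i+1}-\pi_i\Vert^2\le8\epsilon$.

The posteriors $\pi_Z$ and $\pi_Y$ have the same finite support. Choose a smooth function $\Psi$ that is constant near each support point and takes distinct values at distinct support points. Put $f=\Vert\nabla\Psi\Vert^2$, and let $B$ bound the Hessian norms of $\Psi$ and $f$ on the simplex.

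We have $\mathbb E[\tau_i\mid U_i]=\pi_i$ and $\mathbb E[\tau_i\mid U_{i+1}]=\pi_{i+1}$. The linear terms therefore vanish in expectation when $f(\tau_i)$ is expanded about either point, and

$$|\mathbb Ef(\pi_{i+1})-\mathbb Ef(\pi_i)|\le\frac B2\big(\mathbb E\Vert\tau_i-\pi_i\Vert^2+\mathbb E\Vert\tau_i-\pi_{i+1}\Vert^2\big).$$

Since $f(\pi_0)=0$, it follows that $\mathbb Ef(\pi_i)\le2B\epsilon$ for every $i$. Taylor's theorem and the Cauchy–Schwarz inequality now give

$$\begin{aligned}\mathbb E|\Psi(\pi_Y)-\Psi(\pi_Z)|&\le\sum_i\mathbb E\big[\Vert\nabla\Psi(\pi_i)\Vert\,\Vert\pi_{i+1}-\pi_i\Vert\big]+4B\epsilon\\&\le\sqrt{2B\epsilon m}\,\sqrt{8\epsilon}+4B\epsilon=4\epsilon\big(\sqrt{Bm}+B\big).\end{aligned}$$

The left side is a positive constant that does not depend on the chain, because $P(\pi_Y\ne\pi_Z)>0$. This proves the bound. ∎
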